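\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Distinct Counting with a Restarting Bitmap:\\ Optimal Resistance to Large Overestimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard algorithms for counting the distinct elements of a data stream are designed so that a repeated item never changes their state. We show that this design principle can cost exponentially more memory than necessary when large errors must be very unlikely. Consider estimators that use $m$ bits and ideal hash functions, and that reach the true cardinality $n\le N$ with probability at least $3/4$. For $\alpha$ above an absolute constant and $\log N\lesssim m\lesssim N/\alpha^2$, we prove that the smallest possible worst-case probability of exceeding $\alpha n$ is $2^{-\Theta(m\log\alpha)}$ for mergeable sketches, $2^{-\Theta(m\log^2\alpha)}$ for duplicate-insensitive sketches, and $2^{-\Theta(m\alpha)}$ for unrestricted online algorithms. The last rate is attained by a simple method, the {\em restarting bitmap}, and its optimality follows from a new correlation inequality for random sets. In particular, a $(\log N)$-approximation with failure probability $1/N$ takes $O(\log\log N)$ bits, while every duplicate-insensitive sketch needs $\Omega(\log N/(\log\log N)^2)$. We also solve the version in which overestimates are forbidden. For $\log N\lesssim m\lesssim N$, the three classes can certify $\Theta(m)$, $\Theta(m\log(N/m))$ and $\Theta(\sqrt{mN})$ out of about $N$ distinct items.
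\end{abstract}

\section{Introduction}

A network monitor may estimate the number of distinct flows for millions of hosts and links, with very little memory for each. The accuracy of such an estimate $\hat n$ of a cardinality $n$ is usually summarized by its relative root mean square error, $Re(\hat n)=\sqrt{\EE(\hat n/n-1)^2}$. With so many estimates, however, rare events matter, and one gross overestimate can raise a false alarm. \citet{ccsn} introduced the self-learning bitmap (S-bitmap) to obtain the same accuracy at every $n$ in a range $[1,N]$. In their experiments they also found that it made large errors less often than its competitors. We ask how rare a large overestimate can be made with $m$ bits, uniformly over the range, and what kind of algorithm achieves this.

For small errors the memory requirement is known. An estimate within a factor $1+\epsilon$ with failure probability $\delta$ takes $\Theta(\epsilon^{-2}\log(1/\delta))$ bits, apart from an additive term for the size of the universe \citep{knw,jw,blasiok}. This order is attained by sketches that ignore both duplicates and the order of arrival \citep{karayel}. \citet[Section 1.6.1]{pw} asked whether anything is lost by insisting on such structure. They observed that the published algorithms which let old items change the state again either have an error floor or deteriorate on long streams.

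We measure resistance to large overestimates by
\[
\Delta(\alpha)=\sup\PP(\hat n>\alpha n),
\]
where the supremum is over all streams with $1\le n\le N$. To exclude estimators that are always too small, we require $\PP(\hat n\ge n)\ge3/4$ on each such stream, and then call the estimator {\em covering}. By Chebyshev's inequality, any estimator with $Re(\hat n)\le1/4$ becomes covering when doubled. We also study {\em certifying} estimators, for which $\hat n\le n$ always holds.

Table \ref{tb:main} shows our results. Every entry is a matching pair of upper and lower bounds. Dependence on the order of arrival, the feature that distinguishes S-bitmap from mergeable sketches, improves the best rate from polynomial in $\alpha$ to log-normal. Giving up duplicate-insensitivity improves it to exponential, on streams of arbitrary length, and no further improvement is possible.

\begin{table}[ht]
\centering
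\begin{tabular}{lcc}
\hline
Class of $m$-bit algorithms & Smallest $\Delta(\alpha)$ & Largest certified count\\
\hline
Mergeable & $2^{-\Theta(m\log\alpha)}$ & $\Theta(m)$\\
Duplicate-insensitive & $2^{-\Theta(m\log^2\alpha)}$ & $\Theta(m\log(N/m))$\\
Unrestricted & $2^{-\Theta(m\alpha)}$ & $\Theta(\sqrt{mN})$\\
\hline
\end{tabular}
\caption{Results with ideal hashing and $m\ge C\log N$. The middle column is for covering estimators, $\alpha\ge\alpha_0$ and $N\ge Cm\alpha^2$ (Theorem \ref{thm:tails}). The last is for streams with $N/2\le n\le N$, success probability $3/4$ and $N\ge Cm$ (Theorem \ref{thm:cert}).}
\label{tb:main}
\end{table}

It follows that, for $\alpha\ge\alpha_0$ and large $N$, an $\alpha$-approximation with failure probability $\delta$ takes $\Theta(\alpha^{-1}\log(1/\delta))$ bits, up to an additive $O(\log\alpha+\log\log N)$. This can be exponentially less than any duplicate-insensitive sketch needs (Corollary \ref{cor:memory}). The new algorithm can also be attached to any existing estimator, giving it a nearly exponential upper tail with almost no increase in $Re(\hat n)$ (Corollary \ref{cor:guard}). These results concern large errors. They do not reduce the memory needed for a given $Re(\hat n)$, and we have not optimized the constants.

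Section \ref{sec:back} defines the three classes and reviews earlier work. Sections \ref{sec:alg} and \ref{sec:est} present the restarting bitmap and its estimators. Section \ref{sec:rule} chooses the parameters and proves the bound for unrestricted algorithms. Section \ref{sec:comp} treats the other two classes and assembles the main theorems. We write $\log$ and $\ln$ for the binary and natural logarithms, and $[k]=\{1,\dots,k\}$. The symbols $c,C,\alpha_0,N_0$ denote positive absolute constants.

\section{Background}\label{sec:back}

\subsection{Overview}

Items come from a finite universe of size $U\ge N$. A {\em counter} with $m\ge1$ bits has a state in $\{0,1\}^m$. It updates the state by $S_t=F_\omega(S_{t-1},x_t)$, and its output is a nonnegative function of $\omega$ and the final state. The random variable $\omega$ represents ideal hash functions. It is independent of the stream and, as in \citet{ccsn} and \citet{pw}, is not charged to the memory. The first occurrence of an item is called a {\em new item}.

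A counter is {\em duplicate-insensitive} if, for every $\omega$, only new items can change its state. It is {\em mergeable} if, for every $\omega$, its state depends only on the set of items seen. In that case the states of two sets determine the state of their union. Every mergeable counter is duplicate-insensitive.

For the lower bounds we need only a yes/no output. A {\em detector} is a counter that accepts every stream with $N/2\le n\le N$ with probability at least $3/4$.

\subsection{Mergeable and duplicate-insensitive algorithms}

The basic bitmap \citep{whang}, probabilistic counting \citep{fm} and HyperLogLog \citep{hll} are mergeable. S-bitmap, Recordinality \citep{helmi} and the martingale sketches \citep{cohen,ting,pwy} are duplicate-insensitive but depend on the order of arrival. Much of this literature compares sketches by the product of memory and variance.

\citet{reviriego} showed that a small set of items can inflate a HyperLogLog estimate. More generally, every state of an $m$-bit mergeable sketch is generated by at most $m$ items \citep{cnsss}. Our lower bound for mergeable counters is a direct consequence of that fact.

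\subsection{Other algorithms and large approximation factors}

The sampling algorithm of \citet{cvm} is sensitive to duplicates, and its guarantee depends on the stream length. Sedgewick's HyperBitBit and its relatives \citep{jls} clear a bitmap when it is sufficiently full and then lower the sampling rate. We borrow this clearing step. The difference is that we clear many times at each rate, using an independent hash function each time.

For large approximation factors, \citet{ck} proved lower bounds for deterministic algorithms, and \citet{llwz} studied distinct counting with deletions at constant failure probability. To our knowledge, the joint dependence on a large $\alpha$ and a small $\delta$ had not been determined.

\section{Restarting bitmap}\label{sec:alg}

The usual way to raise confidence is to run $r$ independent sketches side by side, which multiplies the memory by $r$. We run them one after another in the same memory. A stream with many distinct items has enough new items to fill all $r$ sketches in turn. A stream with few distinct items can fill them only if $r$ independent hash functions all behave badly on its item set, however often the items are repeated.

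Fix integers $k,r\ge1$. The state is a bitmap $V\in\{0,1\}^k$ and a round number $i\ge0$. Round $i$ belongs to stage $j(i)=\lfloor i/r\rfloor$. Its hash function $h_i$ maps each item to $k$ Bernoulli bits with mean $2^{-j(i)}$. These bits are independent across positions, items and rounds. Algorithm \ref{alg} gives the update, where $|V|$ is the number of ones.

\begin{algorithm}[ht]
\caption{Restarting bitmap}\label{alg}
\begin{algorithmic}[1]
\STATE $V=0$, $i=0$
\FOR{each item $x$ of the stream}
\IF{$j(i)<\lceil\log N\rceil$}
\STATE $V=V\vee h_i(x)$
\IF{$|V|\ge k/2$}
\STATE $V=0$, $i=i+1$
\ENDIF
\ENDIF
\ENDFOR
\STATE Return $J=j(i)$
\end{algorithmic}
\end{algorithm}

The state occupies $k+\lceil\log(r\lceil\log N\rceil+1)\rceil$ bits.

\section{Estimation}\label{sec:est}

In waiting-time arguments we extend the stream by infinitely many imaginary new items with independent hash values. This does not affect the state at the end of the real stream.

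\subsection{An estimate with exponentially small failure probability}

\begin{thm}\label{thm:restart}
Let $\hat n=16r2^J$. On every stream with $1\le n\le N$, of any length,
\[
\PP(\hat n>512\,rn)\le2^{-kr},\qquad \PP(\hat n<n)\le4^{-kr}.
\]
\end{thm}

\begin{proof}
The test in line 3 only truncates $\hat n$ at a value above $N$, so we may ignore it.

For the first bound, let $j$ be the least integer with $2^j\ge16n$, so that $2^j<32n$. If $\hat n>512rn$, all $r$ rounds of stage $j$ were completed. Round $i$ can be completed only if the bitwise OR of $h_i(x)$ over all $n$ items has at least $k/2$ ones. In stage $j$ each bit of this OR is one with probability at most $1/16$, so the event has probability at most $2^k16^{-k/2}=2^{-k}$. It depends only on $h_i$. Hence the $r$ events are independent.

For the second bound, count new items from the start of round $i$. Let $W_i$ be the number needed until their $h_i$-values alone cover at least $k/2$ positions. Duplicates can only shorten a round, so round $i$ consumes at most $W_i$ new items. The start of the round and $W_0,\dots,W_{i-1}$ are determined by $h_0,\dots,h_{i-1}$, and the conditional law of $W_i$ does not depend on these functions. Thus the $W_i$ are independent. With $p=2^{-j(i)}$, a union bound over the set of uncovered positions gives
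\[
\PP(W_i>w)\le2^k(1-p)^{\lfloor w\rfloor k/2}\le2^ke^{-(pw-1)k/2}.
\]
Since $\ln2<0.7$, $W_i$ is stochastically dominated by $2^{j(i)}(2.4+2\xi_i/k)$, where the $\xi_i$ are independent standard exponential variables.

There is nothing to prove if $n\le16r$. Otherwise let $j$ now be the largest integer with $16r2^j<n$. If $\hat n<n$, the first $(j+1)r$ rounds consume all $n$ new items. For these rounds put $a_i=2^{j(i)-j}$, so that $a_i\le1$ and $\sum a_i\le2r$. Then
\[
\PP(\hat n<n)\le\PP\Big(\sum a_i\xi_i\ge5.6kr\Big)
\le e^{-2.8kr}\prod(1-a_i/2)^{-1}\le e^{-2.8kr}4^r\le4^{-kr},
\]
where we used $(1-a/2)^{-1}\le2^a$ on $[0,1]$.
\end{proof}

\subsection{An estimate that is never too large}

If the rounds of a stage use disjoint hash values, they certify different items. Let $k$ be even and modify the algorithm as follows. Stage $j=0,1,\dots$ has $2^j$ rounds and one independent hash function, uniform on $[2^j]\times[k]$. In round $a$ of the stage, an item with hash value $(a,v)$ sets $V[v]=1$, and all other items are skipped. A round ends, and $V$ is cleared, when $|V|=k/2$. The output is $\hat n=k2^{j-1}$ for the last completed stage $j$, or $0$ if there is none.

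\begin{thm}\label{thm:sure}
This counter uses $k+O(\log N)$ bits and is certifying. If $6k\le n\le N$, then $\PP(\hat n\ge\sqrt{kn}/10)\ge3/4$.
\end{thm}

\begin{proof}
The $k2^{j-1}$ items that turn a zero into a one during stage $j$ have different hash values, so they are distinct. This gives $\hat n\le n$, and also shows that the stage and round numbers fit in $O(\log N)$ bits.

Given the past, a new item in stage $j$ turns a zero into a one with probability at least $2^{-j-1}$. Hence stages $0,\dots,j$ consume at most $\sum_{s\le j}k4^s\le\frac43k4^j$ new items in expectation. Take the largest $j$ with $6k4^j\le n$. By Markov's inequality, stage $j$ is completed with probability at least $3/4$. In that case $\hat n\ge k2^{j-1}>\sqrt{kn/96}$.
\end{proof}

{\bf Remark.} There is a classical analogue of the gap between $\sqrt n$ and $\log n$. A random sequence has about $\ln n$ records, but an online rule can select an increasing subsequence of length about $\sqrt{2n}$ \citep{ss}.

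\section{Dimensioning rule and analysis}\label{sec:rule}

\subsection{Dimensioning rule}

Given $\alpha\ge512$ and $\delta\le1/4$, choose
\begin{equation}\label{eq:rule}
r=\lfloor\alpha/512\rfloor,\qquad k=\lceil r^{-1}\log(2/\delta)\rceil.
\end{equation}
By Theorem \ref{thm:restart}, $n\le\hat n\le\alpha n$ with probability at least $1-\delta$. The memory is $O(\alpha^{-1}\log(1/\delta)+\log\alpha+\log\log N)$ bits.

This choice is tuned to one $\alpha$ and gives a coarse estimate. Both limitations can be removed at a logarithmic cost in the exponent.

\begin{cor}\label{cor:guard}
Let $\tilde n$ be the output of any counter with $Re(\tilde n)\le\epsilon$ for $1\le n\le N$, and let $k\ge2$. With $O(k+\log^2N)$ additional bits one obtains an estimate $n^*$ such that
\[
Re(n^*)^2\le\epsilon^2+2^{1-k/2},\qquad
\PP(n^*>\alpha n)\le2^{-k\alpha/(1024\log^2\alpha)}\quad\text{for all }\alpha\ge1024.
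\]
\end{cor}

\begin{proof}
For $1\le s\le\lceil\log N\rceil$, run a restarting bitmap with $r_s=2^s$ and $k_s=\lceil k/s^2\rceil$. Let $n^*$ be the minimum of their estimates, $\tilde n$ and $N$. Since $2^s/s^2\ge s/4$, the probability that some bitmap underestimates is at most $\sum_s2^{-ks/2}\le2^{1-k/2}$. In that event the relative error of $n^*$ is at most $1$. Otherwise $|n^*-n|\le|\tilde n-n|$.

The tail bound is trivial for $\alpha\ge N$. For $\alpha<N$, apply Theorem \ref{thm:restart} to the bitmap with $s=\lfloor\log(\alpha/512)\rfloor$.
\end{proof}

{\bf Remark.} The exponential bound on overestimates also holds when hash seeds are stored, if fresh coins are available. By the Chernoff bound for expander walks \citep{gillman}, $s+O(k)$ random bits suffice to generate $k$ points of $\{0,1\}^s$ whose frequency in any fixed set is within $1/4$ of its density, except with probability $2e^{-ck}$. At the start of each round, draw in this way the seeds of $k$ hash functions, each pairwise independent with rate $2^{-j}$, one for each bit of $V$. This takes $O(k+\log U)$ bits.

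A single such function is nonzero somewhere on a set of size at most $2^j/16$ with probability at most $1/16$. By Chebyshev's inequality, it vanishes on a set of size $16\cdot2^j$ with probability at most $1/16$. Put $\hat n=32r2^J$. The first part of the proof of Theorem \ref{thm:restart} gives $\Delta(1024r)\le(2e^{-ck})^r$. A round of stage $j$ consumes more than $16\cdot2^j$ new items with probability at most $2e^{-ck}$. A union bound over rounds therefore shows that $\hat n$ is covering when $r\le N$ and $k\ge C\log U$.

\subsection{Analysis}

We now show that no counter has a better exponent. A stream made of $K$ independent sparse random sets has many distinct items, so a detector accepts it. We want to reproduce an accepting run using $K$ sets whose union is only a constant factor larger than one of them. The distribution of these sets must not depend on $\omega$.

For increasing events one could take all the sets equal and apply Harris' inequality. The events describing a run are not monotone, however. Reverse hypercontractivity handles arbitrary events \citep{mos}, and \citet{hhm} study versions for several sets. But if each set resamples a constant fraction of its coordinates, the union grows in proportion to $K$. We instead give each item a random frequency.

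\begin{lem}\label{lem:corr}
Let $0<p\le1/16$. Independently for $x\in[u]$, let $\theta_x=0$ with probability $1-4p$, and otherwise let $\theta_x$ be uniform on $(0,1/2]$. Given $\theta$, form $Y_1,\dots,Y_K\subseteq[u]$ by putting $x$ in $Y_i$ with probability $\theta_x$, independently for all $x$ and $i$. Then, for arbitrary families $\mathcal E_1,\dots,\mathcal E_K$ of subsets of $[u]$,
\[
\PP(Y_1\in\mathcal E_1,\dots,Y_K\in\mathcal E_K)\ge\prod_{i=1}^K\PP(Y_i\in\mathcal E_i)^{13}.
\]
\end{lem}

The proof is in the appendix. Since $\EE\theta_x=p$, each $Y_i$ by itself contains every element independently with probability $p$. What matters is that the exponent depends on none of $u$, $p$ and $K$.

\begin{thm}\label{thm:lower}
Let $N\ge N_0$ and let $K\ge16$ be an integer. For every $m$-bit detector there is a fixed stream with at most $24N/K+12Km+15$ distinct items that is accepted with probability at least $2^{-12Km-14}$. This holds even if the update may depend on the position in the stream and on fresh coins.
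\end{thm}

\begin{proof}
Use the items $0,1,\dots,u$, where $u=N-1$, and put $p=1/K$. Encode $Y\subseteq[u]$ as a block of length $u$ whose $x$-th entry is $x$ if $x\in Y$ and $0$ otherwise. Our streams consist of $K$ blocks. Their length is fixed, so fresh coins can be included in $\omega$.

First let the $K$ sets be independent, each containing every element independently with probability $p$. The size of their union is binomial with success probability $1-(1-1/K)^K>0.63$. It is at least $N/2$ with probability at least $2/3$ when $N\ge N_0$. If $a_\omega$ is the acceptance probability given $\omega$, then $\EE a_\omega\ge1/2$.

Fix $\omega$ and classify the accepted inputs by the states at the ends of the $K$ blocks. This partitions them into at most $2^{Km}$ product sets $\mathcal E_1\times\dots\times\mathcal E_K$. Let $a_{\omega,z}$ be their probabilities under the independent law. Now draw the sets as in Lemma \ref{lem:corr}. By that lemma and convexity, the acceptance probability is at least
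\[
\EE\sum_za_{\omega,z}^{13}\ge2^{-12Km}\,\EE a_\omega^{13}\ge2^{-12Km-13}.
\]

All the sets lie in $A=\{x:\theta_x>0\}$, whose size is binomial with parameters $u$ and $4/K$. For $s=\lceil24N/K\rceil+12Km+14$,
\[
\PP(|A|\ge s)\le\Big(\frac{4eu}{Ks}\Big)^s\le2^{-s}\le2^{-12Km-14}.
\]
So with probability at least $2^{-12Km-14}$ the stream is accepted and has at most $s$ distinct items, including $0$. The stream is independent of $\omega$, and averaging gives a fixed stream as claimed.
\end{proof}

\section{Comparison with duplicate-insensitive and mergeable algorithms}\label{sec:comp}

For each restricted class we prove a bound for all its members, and then construct a member that attains it.

\subsection{Duplicate-insensitive counters}

The first step below is the counting argument for approximate membership of \citet{carter}, written in terms of entropy.

\begin{lem}\label{lem:dilower}
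Let $N\ge N_0$, let $b\in[N]$ and put $\ell=1+\ln(N/b)$. For every duplicate-insensitive $m$-bit detector, some fixed stream with at most $3b+4m\ell$ distinct items is accepted with probability at least $e^{-4m\ell^2}/8$.
\end{lem}

\begin{proof}
Let $x_1,\dots,x_N$ be independent and uniform on a set of $N$ items. At least $N/2$ of them are distinct with probability at least $2/3$, so the stream is accepted with probability at least $1/2$.

Fix $\omega$, and let $a(s)$ be the fraction of the $N$ items that change state $s$. If $S_t=s$, then none of $x_1,\dots,x_t$ changes $s$. Hence $\PP(S_t=s)\le e^{-ta(s)}$. Taking logarithms and averaging shows that $t\,\EE a(S_t)$ is at most the entropy of $S_t$, which is at most $m\ln2$. Let $D$ be the set of positions after $b$ at which the state changes. Then
\[
\EE|D|\le\sum_{t=b}^{N-1}m/t\le m\ell.
\]
Thus, with probability at least $1/4$ over $\omega$ and the stream, the stream is accepted and $|D|\le4m\ell$. Condition on such an outcome.

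Keep the first $b$ positions, and keep each later position independently with probability $b/N$. All of $D$ is kept with probability $(b/N)^{|D|}\ge e^{-4m\ell^2}$, and the final state is then unchanged. Independently, with probability at least $1/2$, at most $2b$ of the other later positions are kept. Unconditionally the thinned stream is independent of $\omega$, so averaging completes the proof.
\end{proof}

To attain this bound we keep the main feature of S-bitmap, that the number of state changes is a pure birth chain with prescribed rates. S-bitmap spends one bit on every change, and we need to reuse these bits. We do so by moving repeatedly into a part of the hash space that no item has touched. A related staged search is used by \citet{stoeckl} to find missing items.

Let $k=4^v$ with $v\ge1$, and hash each item to a uniform string over four letters, of length $v+\lceil\log N\rceil$. In epoch $j$ the state holds a sorted list of $k$ different strings of length $v+j$, called cells, and one mark bit for each. Epoch $0$ has all strings of length $v$, unmarked. An item whose hash begins with an unmarked cell marks that cell. Other items are skipped.

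The {\em gap} between adjacent cells is their length minus the length of their longest common prefix. When $k/2$ cells are marked, split the unmarked cells into their first and last halves, and keep the half with the smaller sum of gaps, breaking ties in favor of the first. Replace each of its $k/4$ cells by its four one-letter extensions, all unmarked. This starts the next epoch. Updating stops when epoch $\lceil\log N\rceil$ is reached.

Let $B$ be the total number of marks made, which the state determines. Before updating stops, after $b=jk/2+i$ marks with $0\le i<k/2$, a new item makes a mark with conditional probability exactly
\[
q_b=4^{-j}(1-i/k)\in(4^{-j}/2,\;4^{-j}].
\]
Put $t_b=\sum_{s<b}q_s^{-1}$ and $\hat n=4t_{B+1}$.

\begin{lem}\label{lem:diupper}
This counter is duplicate-insensitive and covering, and uses $O(k+\log N)$ bits. For every $\alpha\ge33^4$ it has $\Delta(\alpha)\le2^{-k\log^2\alpha/64}$. Moreover $B\le n$ always, and if $6k\le n\le N$, then $B\ge\frac k4\log\frac n{6k}$ with probability at least $3/4$.
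\end{lem}

\begin{proof}
{\em Duplicates.} The set of hash values that begin with an unmarked cell can only shrink. Once an item has been processed, its hash is outside this set. So the counter is duplicate-insensitive and $B\le n$.

{\em Memory.} We claim that the sum of the gaps in the list is at most $2k$. Initially it is at most $4k/3$. Deleting a cell does not increase the sum, because two adjacent gaps are replaced by their maximum, or an end gap disappears. The half that is kept therefore has sum at most $k$. Extension adds one to each of its $k/4-1$ gaps and creates $3k/4$ gaps equal to one, which proves the claim. Store the epoch number, the marks and the first cell. For each later cell, store its gap in unary and its letters after the common prefix, using three bits per unit of gap. The total is $O(k+\log N)$.

{\em Lower estimates.} Stopping only truncates $\hat n$ at a value above $N$, and does not affect the epochs used in the bound on $B$. We therefore ignore it. The number $T_b$ of new items needed for $b$ marks is a sum of independent geometric variables, with mean $t_b$. If $\hat n<n$ is possible, let $b$ be the largest integer with $4t_{b+1}<n$. Then $\PP(\hat n<n)=\PP(T_{b+1}>n)<1/4$.

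Epochs $0,\dots,j$ consume at most $\frac43k4^j$ new items in expectation. For the largest $j$ with $6k4^j\le n$, they are all completed with probability at least $3/4$. Then $B\ge(j+1)k/2\ge\frac k4\log\frac n{6k}$.

{\em Overestimates.} Let $J$ be the final epoch. If $J=0$, then $\hat n\le8(B+1)\le16n$. So we may assume $n\ge k/2$. In all cases $\hat n\le6k4^J$. Let $J_0$ be the least integer with $6k4^{J_0}>\alpha n$, and note that $4^{J_0}>\alpha/12\ge\sqrt\alpha$. If $\hat n>\alpha n$, every epoch $j<J_0$ consumes at most $n$ new items. These events are independent, and the one for epoch $j$ has probability at most
\[
\binom n{k/2}4^{-jk/2}\le\big(2en4^{-j}/k\big)^{k/2}.
\]
For $j=J_0-i$ with $1\le i\le\frac14\log\alpha$, we have $j\ge0$ and
$2en4^{-j}/k\le33\cdot4^i/\alpha\le\alpha^{-1/4}$.
There are at least $\frac18\log\alpha$ such values of $i$. Multiplying their probabilities gives the bound.
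\end{proof}

\subsection{Mergeable counters}

\begin{lem}\label{lem:mlower}
Let $b$ be an integer with $m\le b\le N$. For every mergeable $m$-bit detector, some set of $b$ items is accepted with probability at least $\frac34((b-m+1)/N)^m$.
\end{lem}

\begin{proof}
Fix a set $X$ of $N$ items. Given $\omega$, let $D\subseteq X$ be a minimal set with the same state as $X$. As in \citet{cnsss}, different subsets of $D$ have different states. Indeed, suppose $A,A'\subseteq D$ have the same state and $x\in A'\setminus A$. Appending $D\setminus\{x\}$ to both shows that $D\setminus\{x\}$ has the state of $D$, contrary to minimality. Thus $|D|\le m$.

Every set between $D$ and $X$ also has the state of $X$. A uniform $b$-subset of $X$ contains $D$ with probability at least $((b-m+1)/N)^m$. Now average over the subset.
\end{proof}

For the upper bound we use registers with a common offset, in the manner of \citet{knw} and \citet{karayel}, but with a large base.

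\begin{lem}\label{lem:mupper}
For $\alpha\ge4^8$ and $k\ge1$ there is a covering mergeable counter with $O(k+\log\log N)$ bits and $\Delta(\alpha)\le\alpha^{-k/8}$.
\end{lem}

\begin{proof}
Put $\beta=\alpha^{1/4}$. Hash each item to independent integers $G_1,\dots,G_k$ in $[0,\lceil\log_\beta N\rceil]$, with $\PP(G_a\ge s)=\beta^{-s}$ on this range. Let $R_a$ be the maximum of $G_a$ over the items seen, initially $0$. Let $z\ge0$ be the least integer with $\sum_a(R_a-z)_+\le k$. Store $z$ and the numbers $(R_a-z)_+$, the latter in unary. Since $z$ never decreases, this state can be updated online, and it depends only on the item set. Output $\hat n=\beta^{z+3}$.

Let $y=\lceil\log_\beta n\rceil$. If $\hat n>\alpha n$, then $z>y$. So there are nonnegative integers $s_a$ with sum $k$ such that $(R_a-y)_+\ge s_a$ for all $a$. There are at most $4^k$ choices, each of probability at most $\beta^{-k}$. Hence $\Delta(\alpha)\le(4/\beta)^k\le\alpha^{-k/8}$.

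If $\hat n<n$, then $z\le y-4$, so at least half the registers are below $y-2$. Each register is below $y-2$ with probability at most $\exp(-n\beta^{2-y})\le e^{-\beta}$. By Markov's inequality, $\PP(\hat n<n)\le2e^{-\beta}<1/4$.
\end{proof}

\subsection{The three classes compared}

Let $g(\alpha)$ be $\log\alpha$ for mergeable counters, $\log^2\alpha$ for duplicate-insensitive counters, and $\alpha$ for unrestricted counters. All statements below use the ideal hashing model of Section \ref{sec:back}.

\begin{thm}\label{thm:tails}
For each of the three classes and every $\alpha\ge\alpha_0$, the following hold.
\begin{enumerate}
\item[(a)] If $N\ge Cm\alpha^2$, every covering $m$-bit counter in the class has $\Delta(\alpha)\ge2^{-Cmg(\alpha)}$.
\item[(b)] If $m\ge C\log N$ and $\alpha\le N$, some covering $m$-bit counter in the class, which may depend on $\alpha$, has $\Delta(\alpha)\le2^{-cmg(\alpha)}$.
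\end{enumerate}
\end{thm}

\begin{proof}
(a) Accepting when $\hat n\ge N/2$ turns a covering counter into a detector. If a stream with $n<N/(2\alpha)$ is accepted, then $\hat n>\alpha n$. It remains to find such a stream with a large enough acceptance probability.

For unrestricted counters, take $K=\lceil100\alpha\rceil$ in Theorem \ref{thm:lower}. The stream has at most $0.24N/\alpha+O(m\alpha)<N/(2\alpha)$ distinct items, and is accepted with probability $2^{-O(m\alpha)}$.

For the other classes take $b=\lfloor N/\alpha^2\rfloor\ge2m$. In Lemma \ref{lem:dilower} we have $\ell\le1+\ln(2\alpha^2)$. The stream has at most $(3+4\ell)N/\alpha^2<N/(2\alpha)$ distinct items, and is accepted with probability $2^{-O(m\log^2\alpha)}$. Lemma \ref{lem:mlower} gives $b<N/(2\alpha)$ items and probability at least $\frac34(2\alpha^2)^{-m}$.

(b) Take $k=\Theta(m)$ in Lemma \ref{lem:mupper}, in Lemma \ref{lem:diupper}, and in Theorem \ref{thm:restart} with $r=\lfloor\alpha/512\rfloor$.
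\end{proof}

\begin{cor}\label{cor:memory}
Let $\alpha\ge\alpha_0$, $0<\delta\le1/4$, $L=\log(1/\delta)$ and $N\ge CL\alpha^2$. Let $m^*$ be the least memory of a counter with $\PP(n\le\hat n\le\alpha n)\ge1-\delta$ on all streams with $1\le n\le N$. Then
\[
cL/\alpha\le m^*\le C(L/\alpha+\log\alpha+\log\log N).
\]
For the same task, duplicate-insensitive counters need at least $cL/\log^2\alpha$ bits, and mergeable counters need at least $cL/\log\alpha$ bits.
\end{cor}

\begin{proof}
The upper bound follows from \eqref{eq:rule}. Any counter for this task is covering and has $\Delta(\alpha)\le2^{-L}$. If $m>L$ the lower bounds are immediate, and otherwise Theorem \ref{thm:tails}(a) applies.
\end{proof}

For $\delta=1/N$, $\alpha=\log N$ and large $N$, the restarting bitmap uses $O(\log\log N)$ bits. Every duplicate-insensitive counter needs $\Omega(\log N/(\log\log N)^2)$ bits. This answers the question of \citet{pw} in the regime of large errors and high confidence.

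\begin{thm}\label{thm:cert}
Let $C\log N\le m\le N/C$. Consider the largest $s$ for which some certifying $m$-bit counter has $\PP(\hat n\ge s)\ge3/4$ on every stream with $N/2\le n\le N$. It is $\Theta(m)$ for mergeable counters, $\Theta(m\log(N/m))$ for duplicate-insensitive counters, and $\Theta(\sqrt{mN})$ for unrestricted counters.
\end{thm}

\begin{proof}
Accepting when $\hat n\ge s$ gives a detector that never accepts fewer than $s$ distinct items. The upper bounds on $s$ follow from Lemmas \ref{lem:mlower} and \ref{lem:dilower} with $b=m$, and from Theorem \ref{thm:lower} with $K=\lceil\sqrt{N/m}\rceil$.

Conversely, the number of ones in a basic $m$-bit bitmap is a certifying estimate. For $n\ge N/2$ the expected number of zeros is at most $me^{-n/m}\le m/8$. So there are at least $m/2$ ones with probability at least $3/4$. For the other two classes, use $B$ from Lemma \ref{lem:diupper} and $\hat n$ from Theorem \ref{thm:sure}, with $k=\Theta(m)$.
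\end{proof}

\section{Conclusion}

With ideal hashing and in the stated ranges, we have determined the order of the best exponent for large overestimates, and of the largest count that can be certified, for three classes of distinct counters. The answers differ for all three. Order dependence, as in S-bitmap, gains a logarithmic factor. Forgetting old items and allowing them to be counted again gains much more, and the restarting bitmap is optimal among all online algorithms.

Two questions remain. We do not know how much of the factor $\log^2\alpha$ in Corollary \ref{cor:guard} is necessary when one counter must serve every $\alpha$. Nor do we know whether sensitivity to duplicates can improve the best product of memory and variance.

\section*{Appendix: Proof of Lemma \ref{lem:corr}}

We construct a coupling for one element and extend it one element at a time, following the method of \citet{marton}. Write $D(\cdot\|\cdot)$ for relative entropy in nats, and $d(y\|\theta)$ for its value on Bernoulli laws. Let $\pi$ be the law of $\theta_x$, which has density $8p$ on $(0,1/2]$. Let $\mu$ be the law on $\{0,1\}^K$ of the indicators of $x\in Y_1,\dots,x\in Y_K$.

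\medskip\noindent{\bf Elementary inequalities.}
Put $\phi(\lambda)=\lambda\ln\lambda-\lambda+1$ for $\lambda\ge0$. Since $\phi''(\lambda)=1/\lambda$ and $\ln\lambda\le\lambda-1$,
\[
\frac{(\lambda-1)^2}{2\max(1,\lambda)}\le\phi(\lambda)\le(\lambda-1)^2.
\]
Also $d(y\|\theta)=\theta\phi(y/\theta)+(1-\theta)\phi\big(\frac{1-y}{1-\theta}\big)$. In particular $p\phi(y/p)\le d(y\|p)$. If $0<\theta\le1/2$ and $\lambda\theta\le1$, then
\[
d(\lambda\theta\|\theta)\le\theta\phi(\lambda)+2\theta^2(\lambda-1)^2\le5\theta\phi(\lambda).
\]
Consequently, if $\theta\in[0,1/2]$ is random with mean $p$, and $\theta y/p\le1$ almost surely, then
\begin{equation}\label{eq:scale}
\EE\,d(\theta y/p\,\|\,\theta)\le5d(y\|p),
\end{equation}
with the convention $d(0\|0)=0$.

\medskip\noindent{\bf One element.}
We claim that for any $y_1,\dots,y_K\in[0,1]$ there is a law $Q$ on $\{0,1\}^K$ with coordinate means $y_i$ and
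\begin{equation}\label{eq:one}
D(Q\|\mu)\le13\sum_id(y_i\|p).
\end{equation}
We will draw $\theta$ from a law $\nu$, and then draw independent bits with means $f_i(\theta)$, where $\EE_\nu f_i=y_i$. By the chain rule and data processing,
\[
D(Q\|\mu)\le D(\nu\|\pi)+\sum_i\EE_\nu d(f_i(\theta)\|\theta).
\]
Let $y=\max_iy_i$. It suffices to bound the first term by $8d(y\|p)$ and the $i$-th summand by $5d(y_i\|p)$.

{\em Case 1: $y\le1/2$.} Put $w=\max(4p,2y)\le1$. Under $\nu$, let $\theta=0$ with probability $1-w$, and otherwise let $\theta$ be uniform on $(0,2p/w]$. Its mean is $p$. Take $f_i(\theta)=\theta y_i/p$, which is at most $2y_i/w\le1$. Then \eqref{eq:scale} bounds the summands. Moreover,
\[
D(\nu\|\pi)=(1-w)\ln\frac{1-w}{1-4p}+w\ln\frac{w^2}{16p^2}\le2w\ln\frac w{4p}.
\]
The right side is zero if $w=4p$. Otherwise it equals $4p\lambda\ln(\lambda/2)$ with $\lambda=y/p$. The function
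$2\phi(\lambda)-\lambda\ln(\lambda/2)=\lambda\ln(2\lambda)-2\lambda+2$
has minimum $2-e/2>0$. Hence $D(\nu\|\pi)\le8p\phi(\lambda)\le8d(y\|p)$.

{\em Case 2: $y>1/2$.} Let $\nu$ be uniform on $[p/2,3p/2]$. Since $p\le1/16$, every $y_i>1/2$ satisfies
\[
d(y_i\|p)\ge\tfrac12\ln(1/p)-\ln2\ge\tfrac14\ln(1/p).
\]
Thus $D(\nu\|\pi)=\ln(1/(8p^2))\le8d(y\|p)$. If $y_i\le1/2$, take $f_i(\theta)=\theta y_i/p\le3/4$ and use \eqref{eq:scale}. If $y_i>1/2$, take $f_i(\theta)=y_i$. Then
\[
d(y_i\|\theta)\le\ln(1/\theta)\le\ln(2/p)\le\tfrac54\ln(1/p)\le5d(y_i\|p).
\]
This proves \eqref{eq:one}.

\medskip\noindent{\bf All elements.}
Let $P$ be the product Bernoulli$(p)$ law on subsets of $[u]$. We may assume that $P(\mathcal E_i)>0$ for all $i$. Put $P_i=P(\cdot\mid\mathcal E_i)$. Construct sets $Z_1,\dots,Z_K$ by deciding the elements $x=1,\dots,u$ in order. At step $x$, let $y_{i,x}$ be the conditional probability under $P_i$ that $x$ is present, given the decisions already made for $Z_i$. Draw the $K$ indicators for $x$ from the law in \eqref{eq:one} with these means.

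Each $Z_i$ then has law $P_i$. The joint law $\bar Q$ is therefore supported on $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_K$, and data processing gives $-\ln\mu^{\otimes u}(\mathcal E)\le D(\bar Q\|\mu^{\otimes u})$. Applying the chain rule twice,
\[
D(\bar Q\|\mu^{\otimes u})\le13\sum_i\sum_x\EE\,d(y_{i,x}\|p)=13\sum_iD(P_i\|P)=-13\sum_i\ln P(\mathcal E_i).
\]
Since $\mu^{\otimes u}$ is the law of $(Y_1,\dots,Y_K)$, the lemma follows. \qed

\end{document}
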